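# Deontic Meta-Rules with a Tail Variable: Separating Simple from Cautious Conflict

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olivieri, Governatori, Cristani, Rotolo and Sattar introduced two variants of Defeasible Deontic Logic with meta-rules, based on simple and on cautious conflict. They gave both the time bound $O(\Sigma^5)$, where $\Sigma$ is the size of a variable-free theory. We let meta-rules contain one variable, standing for the tail of a reparation chain, with priorities shared by all instances. We ask whether one can reason without writing the instances out.

The two variants give opposite answers. For a fixed theory and chains of at most $N$ sanctions, the simple variant answers a query in time $O(N)$, which is logarithmic in $\Sigma$. In the cautious variant, for every $\varepsilon>0$ there is a fixed theory without priorities whose queries no deterministic multitape Turing machine answers in time $O(\Sigma^{1-\varepsilon})$. This bound is unconditional. If sanctions may not repeat and the theory is part of the input, the variants are PSPACE-complete and EXPTIME-complete, respectively. Over chains of unbounded length, under the least-fixed-point reading of the proof conditions, the simple variant derives only regular sets of rules, while the cautious variant is $\Pi^1_1$-complete.

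## 1 Introduction and Background

Rule-based models of legal reasoning often represent a norm together with its sanctions as

$$a_1,\dots,a_n \Rightarrow_{\mathsf O} d\otimes c_1\otimes\dots\otimes c_k .$$

Here $d$ is the primary obligation, and each further element becomes obligatory when those before it have been violated [10]. A meta-rule is a rule that mentions such norms, for instance to enact or remove them.

Olivieri et al. [14] give two logics of meta-rules. Under *simple* conflict, a rule clashes only with the negation of a rule that has the same content. Under *cautious* conflict, rules also clash when their contents are incompatible, for example when they have the same antecedent and one chain is a proper prefix of the other. The main computational result of [14] is one polynomial bound, $O(\Sigma^5)$, for both logics.

That bound concerns propositional theories. In [14], an expression with variables abbreviates its instances, and $\Sigma$ counts all of them. Yet a provision about other norms is usually meant to apply whatever their sanctions are, so it has very many instances. A large improvement on the bound would therefore come from not generating them.

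We determine whether this is possible for a variable that stands for the rest of a chain. The results are as follows.

| Range of the variable | Simple conflict | Cautious conflict |
|---|---|---|
| Length at most $N$, theory fixed | Time $O(N)=O(\log\Sigma)$ | For each $\varepsilon>0$, some theory has no $O(\Sigma^{1-\varepsilon})$ multitape algorithm |
| No repeated sanction | PSPACE-complete | EXPTIME-complete |
| Length at most $N$, for some $N$ | Decidable | Undecidable |
| All lengths, least fixed point | Regular, in EXPTIME | $\Pi^1_1$-complete for a fixed theory |

The first three rows concern finite theories of the logic of [14], and their lower bounds use no priorities. Every theory constructed for a lower bound has an acyclic superiority relation and never proves two conflicting rules.

## 2 Synopsis and Structure of the Paper

Section 3 motivates the tail variable. Section 4 recalls the logic. Section 5 defines schematic theories and a notation for programming them. Section 6 gives the algorithms for the simple variant, and Section 7 gives the lower bounds for the cautious variant. Sections 8 and 9 discuss related work and open questions.

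## 3 The Conceptual Framework

Dependencies between norms are one of the motivations of [14]. Consider the provision "receiving stolen goods is punished by confiscation and, failing that, by the sanctions for theft". We would like to write it once:

$$(\,\Rightarrow_{\mathsf O}\neg\mathit{Steal}\otimes X\,)\ \Rightarrow_{\mathsf C}\ (\,\Rightarrow_{\mathsf O}\neg\mathit{Receive}\otimes\mathit{Confiscation}\otimes X\,).$$

The variable $X$ is our addition to the language. Each instance is an ordinary meta-rule.

Such a provision can inspect, add or delete sanctions only at the front of the list, so it treats the list as a stack. Simple conflict compares whole lists for equality and preserves this restriction.

Cautious conflict does not preserve it. Suppose two unranked meta-rules propose

$$a\Rightarrow_{\mathsf O} d\otimes\mathit{Fine}\qquad\text{and}\qquad a\Rightarrow_{\mathsf O} d\otimes\mathit{Fine}\otimes\mathit{Prison}.$$

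The simple variant enacts both rules, and the cautious variant enacts neither. Information thus passes between lists that differ at the back.

This access is indirect, since a blocked rule does not reveal which list blocked it. With a length bound, it nevertheless suffices to simulate a queue. Without a length bound, we shall use it to move a threshold along a list, one position at a time.

## 4 Defeasible Deontic Logic with Meta-Rules

We recall what is needed from [14], following the numbering of its arXiv version.

A *standard rule* has a label, an antecedent, an arrow, a mode and a head. The arrow is $\Rightarrow$ for a defeasible rule and $\leadsto$ for a defeater. The mode is $\mathsf C$ (constitutive), $\mathsf O$ (obligation) or $\mathsf P$ (permission). The head is a literal or, for $\Rightarrow_{\mathsf O}$, a chain. The *content* of the rule is everything except its label.

A *rule expression* is a standard rule $\alpha$ or its negation $\neg\alpha$. A *meta-rule* may contain rule expressions in its head, and possibly modalised ones in its antecedent. A theory is a triple $(F,R,>)$ of facts, rules and a superiority relation. Its size $\Sigma$ counts the occurrences of literals and rules, plus two for each pair in $>$.

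Conclusions have the form $\pm\partial_\Box l$ for a literal $l$, or $\pm\partial^m_\Box e$ for a rule expression $e$. The sign $+$ means proved and $-$ means refuted. Members of $R$ are always proved with mode $\mathsf C$.

A rule is *applicable* at an index of its head when it is proved with mode $\mathsf C$, its antecedent is established, and the earlier elements of its head are obligatory and violated. This is a conjunction of conclusions about the rule and the items in it. The rule is *discarded* when one of these conclusions holds with the opposite sign. In particular, a rule expression $e$ in the antecedent is established by $+\partial^m_{\mathsf C}e$, and it discards the rule if $-\partial^m_{\mathsf C}e$ holds.

As prescribed in [14], we take every negative proof condition to be the strong negation of the positive one.

### 4.1 Simple Conflict

The *opposites* of a rule expression are the expressions with the same content and the other sign. The opposite of a literal is its complement.

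The positive conditions for a literal or expression $x$ [14, Definitions 7–9 and 18–20] have initial clauses. These test whether $x$ or an opposite belongs to $F$ or $R$, or whether $x$ is already obligatory. The main clause has the following form:

> Some defeasible rule for $x$ is applicable, and every rule $\gamma$ for an opposite of $x$ is discarded or is inferior to an applicable rule $\zeta$ on the side of $x$.

For a literal, $\zeta$ is a rule for $x$. For an expression, $\zeta$ concludes an expression with the sign and content of $x$, labelled like $x$ or like the opposite concluded by $\gamma$. The permitted modes of these rules depend only on the mode of the conclusion.

### 4.2 Cautious Conflict

Our lower bounds use only theories of the following kind: $R$ consists of constitutive meta-rules, $>$ relates only meta-rules, and all standard rules are obligation rules whose chains consist of atoms. For these theories, Definition 17 of [14] reduces to three statements.

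- Two standard rules conflict iff they have the same antecedent and one chain is a proper prefix of the other.
- A negated rule conflicts exactly with the rules of the same content.
- Two meta-rules conflict iff their heads do.

Definition 21 of [14] then reduces to the following conditions.

> $+\partial^m_{\mathsf C}e$: some defeasible $\beta$ with head $e$ is applicable, and for every $\gamma$ conflicting with $\beta$, either $\gamma$ is discarded or some applicable $\zeta>\gamma$ conflicts with $\gamma$.
>
> $-\partial^m_{\mathsf C}e$: for every defeasible $\beta$ with head $e$, either $\beta$ is discarded, or some applicable $\gamma$ conflicts with $\beta$ and every $\zeta>\gamma$ conflicting with $\gamma$ is discarded.

In both variants, the *consequences* of a theory form the least set of conclusions closed under the proof conditions. For finite theories, this is provability as defined in [14]. For infinite theories, it is the closure in the style of Fitting [8], which may take transfinitely many steps. Only Theorem 1(4) and Theorem 4 concern infinite theories.

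## 5 Meta-Rules with a Tail Variable

### 5.1 Basics

Let $\Gamma$ be a finite set of plain literals, called *sanctions*. We write lists of sanctions as words, and $\lambda$ for the empty word.

**Definition 1 (Family, pattern).** A *family* $p$ has a fixed antecedent $A_p$ and a primary obligation $d_p\notin\Gamma$. For $w=c_1\cdots c_n\in\Gamma^*$, we write $p[w]$ for the standard rule

$$(p,w)\colon\ A_p\Rightarrow_{\mathsf O}d_p\otimes c_1\otimes\dots\otimes c_n .$$

A *pattern* is an expression $p[uX]$ with $u\in\Gamma^*$.

**Definition 2 (Schematic theory).** A *schema* is a meta-rule in which one or more standard rules are replaced by patterns, all with the same variable $X$. A *schematic theory* $S$ is a finite theory whose rule set may also contain schemas. Its superiority relation is given on names: all instances of a schema share its name, and every rule $p[w]$ has the name $p$.

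**Definition 3 (Range, grounding).** A *range* is a nonempty set $W\subseteq\Gamma^*$ closed under taking suffixes. The *grounding* $S(W)$ replaces each schema $\beta$ by its instances $\beta_v$, obtained by setting $X=v$. The instance $\beta_v$ is included iff $uv\in W$ for every pattern $p[uX]$ in $\beta$. Two rules of $S(W)$ are related by $>$ iff their names are.

We use three ranges:

- $W_N$, the words of length at most $N$;
- $W_{\rm rf}$, the words without a repeated letter;
- $\Gamma^*$.

The formation rules of [14] allow repetitions in a chain, whereas [10] contracts them. The range $W_{\rm rf}$ covers the latter convention.

A *query* is a conclusion about a literal or rule expression written in $S$, or about $p[w]$ or $\neg p[w]$ with $w\in W$. Let $\Sigma_N$ be the size of $S(W_N)$. If $S$ is fixed, contains a schema and has $|\Gamma|\ge2$, then $N=O(\log\Sigma_N)$. If moreover it has no priorities, then $\Sigma_N=\Theta(N|\Gamma|^N)$.

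### 5.2 Programs

Let $\Gamma$ consist of atoms. Write $v\bowtie w$ if one of the two words is a proper prefix of the other.

**Definition 4 (Program).** A *program* has one equation $P:=\varphi$ for each of finitely many predicates $P$, where

$$\varphi::=\top\mid c\mid P\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\langle c\rangle\varphi\mid{\uparrow}\varphi\mid\mathrm{Alone}\,\varphi\mid\mathrm{Near}\,\varphi\qquad(c\in\Gamma).$$

At a word $w\in W$, a formula is true, false or undetermined. Its value is given by the least assignment closed under the following rules.

- $\top$ is true. The test $c$ is true if $w$ begins with $c$, and false otherwise.
- A predicate has the value of its right-hand side.
- Negation exchanges true and false. A disjunction is true if some member is true, and false if all members are false. Conjunction is dual.
- $\langle c\rangle\varphi$ has the value of $\varphi$ at $cw$, and is false if $cw\notin W$.
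- ${\uparrow}\varphi$ has at $cv$ the value of $\varphi$ at $v$, and is false at $\lambda$.
- With $v$ ranging over $W$,

$$(\mathrm{Alone}\,\varphi)(w)=\varphi(w)\wedge\neg\bigvee_{v\bowtie w}\varphi(v),\qquad(\mathrm{Near}\,\varphi)(w)=\neg\varphi(w)\wedge\bigvee_{v\bowtie w}\varphi(v).$$

We write $[\![B]\!]$ for $\top$ or $\neg\top$ according to whether the statement $B$ holds. A formula is *total* on a set of words if it is true or false at each of them.

Every regular language is defined by a total predicate. Given a deterministic automaton, use for each state $q$ the equation

$$P_q:=([\![q\text{ is final}]\!]\wedge\neg{\uparrow}\top)\vee\bigvee_{c}(c\wedge{\uparrow}P_{q\cdot c}).\tag{1}$$

Correctness and totality follow by induction on the length of the word.

**Lemma 1.** *From a program one can compute in polynomial time a schematic theory $S$, and an expression $e_\varphi(X)$ for each subformula $\varphi$, with the following property. For every range $W$ and every $w\in W$, the formula $\varphi$ is true (false) at $w$ iff $+\partial^m_{\mathsf C}e_\varphi(w)$ (respectively $-\partial^m_{\mathsf C}e_\varphi(w)$) is a cautious consequence of $S(W)$. Moreover:*

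1. *The superiority relation is acyclic, and it is empty if* Near *is not used.*
2. *No two conflicting rule expressions are both proved.*
3. *If neither* Alone *nor* Near *is used, the same holds in the simple variant.*

*Proof.* Give each subformula $\varphi$ its own family $p=p_\varphi$, whose antecedent is a fresh atom. Rules of different families then never conflict, and $p[v]$ conflicts with $p[w]$ iff $v\bowtie w$.

Put $e_\varphi(X)=p[X]$ if $\varphi$ has the form $\mathrm{Alone}\,\psi$, and $e_\varphi(X)=\neg p[X]$ otherwise. The theory has no facts and consists of the following constitutive schemas.

| $\varphi$ | Schemas |
|---|---|
| $\top$ | $\Rightarrow e_\varphi(X)$ |
| $c$ | $\Rightarrow e_\varphi(cX)$ |
| $P$, where $P:=\psi$ | $e_\psi(X)\Rightarrow e_\varphi(X)$ |
| $\psi\wedge\chi$ | $e_\psi(X),e_\chi(X)\Rightarrow e_\varphi(X)$ |
| $\psi\vee\chi$ | $e_\psi(X)\Rightarrow e_\varphi(X)$ and $e_\chi(X)\Rightarrow e_\varphi(X)$ |
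| $\langle c\rangle\psi$ | $e_\psi(cX)\Rightarrow e_\varphi(X)$ |
| ${\uparrow}\psi$ | $e_\psi(X)\Rightarrow e_\varphi(cX)$ for each $c\in\Gamma$ |
| $\neg\psi$ | $\Rightarrow\neg p[X]$ and $e_\psi(X)\leadsto p[X]$ |
| $\mathrm{Alone}\,\psi$ | $e_\psi(X)\Rightarrow p[X]$ |
| $\mathrm{Near}\,\psi$ | $\Rightarrow\neg p[X]$; $\ \gamma\colon\ \leadsto p[X]$; $\ \zeta\colon e_\psi(X)\leadsto p[X]$; with $\zeta>\gamma$ |

We check that the conditions of Section 4.2 for $e_\varphi(w)$ are exactly the rules of Definition 4. The two inductive definitions then coincide.

In the first seven cases nothing conflicts with $e_\varphi(w)$. It is proved iff some instance for it is applicable, and refuted iff all such instances are discarded. In particular, it is refuted if there is no instance.

For $\neg\psi$, the only attacker is the defeater for $p[w]$, and nothing is superior to it. So $\neg p[w]$ is proved iff $e_\psi(w)$ is refuted, and refuted iff $e_\psi(w)$ is proved.

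For $\mathrm{Alone}\,\psi$, the attackers of the instance at $w$ are the instances at the words $v\bowtie w$, and nothing is superior to them. So $p[w]$ is proved iff $e_\psi(w)$ is proved and all these $e_\psi(v)$ are refuted. Refutation is dual.

For $\mathrm{Near}\,\psi$, the attackers are $\gamma_w$ and $\zeta_w$. Nothing is superior to $\zeta_w$, so a proof of $\neg p[w]$ requires that $\zeta_w$ be discarded. The rule $\gamma_w$ is never discarded, and the superior rules conflicting with it are the $\zeta_v$ with $v\bowtie w$. So $\neg p[w]$ is proved iff $e_\psi(w)$ is refuted and one of these $e_\psi(v)$ is proved. Refutation is again dual.

Statement 1 is immediate. For statement 2, a family for Alone has only positive heads, and Alone cannot be true at two words $v\bowtie w$. In every other family, positive heads occur only in defeaters. For statement 3, the first eight cases involve only conflicts between a rule and its negation, and no priorities. ∎

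## 6 Algorithms for the Simple Variant

The algorithms of this section apply to all schematic theories, including those with deontic meta-rules and chains of rules. We first turn the proof conditions into equations.

A *positive system* consists of equations $P:=\varphi$ for two-valued predicates on $W$. Its formulas are built by $\wedge$, $\vee$, $\langle c\rangle$, $\uparrow$, $\exists$ and $\forall$ from predicates, tests and negated tests. The formulas $\exists\varphi$ and $\forall\varphi$ quantify over all of $W$. The tests at $w$ are "$w=\lambda$", "$w$ begins with $c$", and "$uw\in W$" for a given word $u$. The system is monotone, so it has a least solution.

**Lemma 2.** *From $S$ one can compute in polynomial time a positive system whose least solution, over any range $W$, gives the answers to all queries about $S(W)$ in the simple variant.*

*Proof.* For each family $p$ and each proof tag, use two predicates saying that the tag holds of $p[w]$ and of $\neg p[w]$. For each tag and each variable-free item of $S$, use a predicate that does not depend on $w$.

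For a given $u$, the properties "$w=u$" and "$w$ begins with $u$", and their negations, are expressible by tests and $\uparrow$. This handles the initial clauses of the proof conditions, since the standard rules in $R$ are written in $S$.

Call a *position* either a family, or a rule or schema written in $S$ together with an index of its head. Fix a literal or a rule content. The rules at one position that conclude it agree in mode, arrow and priorities. They also agree in the sign and label of the expression concluded.

Hence each quantifier in the main clause of Section 4.1, and in its strong negation, splits into a conjunction or disjunction over positions. The result is a positive combination, of polynomial size, of statements of two kinds:

- some rule at this position that concludes the given item is applicable;
- all rules at this position that conclude the given item are discarded.

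We express the first kind. The second is dual.

Let $\beta$ be a schema. The existence of $\beta_v$ is a conjunction of tests at $v$. Its applicability at a given index refers to variable-free items and to rules $p[uv]$, whose tags are reached from $v$ by the operators $\langle c\rangle$. So one formula $\mathit{App}$, evaluated at $v$, says that $\beta_v$ exists and is applicable at that index. There are three cases.

*The head element is a pattern $q[uX]$, possibly negated.* It has the content of $p[w]$ only if $A_q=A_p$, $d_q=d_p$ and $w=uv$. This determines $v$. We test for the prefix $u$, remove it by $\uparrow$, and evaluate $\mathit{App}$. For a variable-free target, the word $v$ is known in advance, and we use $\exists(\text{"the word is }v\text{"}\wedge\mathit{App})$.

*The head element is variable-free.* For a schema we use $\exists\mathit{App}$, and for an ordinary rule we use its applicability condition. If the target is $p[w]$ or its negation, we also test that $w$ is the one word, if any, that gives this content.

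*The position is a family $p$, and the target is a literal $l$.* Let $V_c$ be the conjunction of $+\partial_{\mathsf O}c$ and $+\partial_{\mathsf C}{\sim}c$. The equation

$$\mathit{Reach}_l:=\bigvee_{c\in\Gamma}\big(c\wedge([\![c=l]\!]\vee(V_c\wedge{\uparrow}\mathit{Reach}_l))\big)$$

says that some occurrence of $l$ in the word is preceded only by violated obligations. We require that $A_p$ be established and that, for some $w$, the rule $p[w]$ be proved and $[\![d_p=l]\!]\vee(V_{d_p}\wedge\mathit{Reach}_l)$ hold. Rules $p[w]$ that do not appear in $S(W)$ are refuted at once, so including them changes nothing.

Up to auxiliary predicates, these equations are the proof conditions. The least fixed points therefore agree. ∎

By naming subformulas, we may assume that $\langle c\rangle$, $\uparrow$, $\exists$ and $\forall$ apply only to predicates. Let $m$ be the number of predicates. For a set $g$ of quantified formulas, let $L_g$ be the least solution after replacing those in $g$ by true and the others by false.

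View $W$ as a tree in which $w$ is the parent of $cw$. The *state* of a word is the set of predicates true at it. For fixed $g$, the equations give the state of $w$ as a monotone function $\Phi_w$ of the states of its parent, itself and its children.

Let $\delta_w(s)$ be the state of $w$ in the least solution on the subtree rooted at $w$, when the parent's state is held at $s$. At the root, $s$ is ignored.

**Lemma 3.**

1. *Let $g_0=\emptyset$, and let $g_{i+1}$ be the set of quantified formulas true in $L_{g_i}$. This sequence stabilises within $2m$ steps, and the final $L_{g_i}$ is the least solution of the system.*
2. *For fixed $g$, the state $\delta_w(s)$ is the least fixed point of*
$$t\mapsto\Phi_w\big(s,t,(\delta_{cw}(t))_{cw\in W}\big).\tag{2}$$
*If $w$ has state $t$ in $L_g$, then $cw$ has state $\delta_{cw}(t)$.*

*Proof.* For statement 1, monotonicity shows by induction that the $g_i$ increase and that each $L_{g_i}$ is contained in the least solution. There are at most $2m$ quantified formulas. Once $g_{i+1}=g_i$, the assignment $L_{g_i}$ is itself a solution.

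For statement 2, we use Bekić's lemma [2]. Consider a monotone map $(x,y)\mapsto(F(x,y),G(x,y))$ on a product of complete lattices, and let $y(x)$ be the least fixed point of $G(x,\cdot)$. The least fixed point of the map is $(x^*,y(x^*))$, where $x^*$ is the least fixed point of $x\mapsto F(x,y(x))$.

Take $x$ to be the state of $w$ and $y$ to be the states below it. Once $x$ is fixed, the subtrees of the children are independent, which gives (2). The last claim follows by applying the lemma repeatedly from the root. ∎

**Theorem 1.** *In the simple variant:*

1. *For fixed $S$, a query about $S(W_N)$ is answered in time $O(N)$ on a multitape Turing machine.*
2. *Given $S$ and a query, the set of $N$ for which the query holds in $S(W_N)$ is ultimately periodic and can be computed.*
3. *Given $S$, answering queries about $S(W_{\rm rf})$ is PSPACE-complete.*
4. *In $S(\Gamma^*)$, the set of words $w$ for which a given tag holds of $p[w]$, or of $\neg p[w]$, is regular. Given $S$, queries are answered in exponential time.*

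*Proof.* (1) Over $W_N$, the map $\delta_w$ for $w\ne\lambda$ depends only on $g$, the first letter of $w$, and $h=N-|w|$. Let the table $T_h$ record, for every $g$, first letter and parent state, the state of $w$ and the set of states occurring in its subtree.

By Lemma 3(2), $T_{h+1}$ is computable from $T_h$. Once $h$ exceeds the lengths of the words $u$ in the tests, this computation no longer depends on $h$. For fixed $S$ the tables have constant size, so $T_0,\dots,T_{N-1}$ can be written on a tape in time $O(N)$.

For every $g$, the last table determines the root state and the quantified formulas true in $L_g$. Lemma 3(1) then selects the correct $g$. The state of a queried word is found by reading it from right to left while moving back through the tables.

(2) Add a predicate, independent of the current word, that records the answer to the query. For large $N$ its value is a function of $T_{N-1}$. The tables range over a finite set and eventually evolve by a fixed computable map, so they are effectively ultimately periodic.

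(3) The tree $W_{\rm rf}$ has depth $|\Gamma|$. Evaluate (2) recursively by iteration from $\emptyset$, storing at each level a state and the states of its children. This takes polynomial space. The quantified formulas are evaluated by enumerating $W_{\rm rf}$.

For hardness, take a quantified Boolean formula with variables $x_1,\dots,x_n$ and matrix in negation normal form. Let $\Gamma=\{t_i,f_i: 1\le i\le n\}$. Define $P_{i-1}$ as the disjunction or conjunction of $\langle t_i\rangle P_i$ and $\langle f_i\rangle P_i$, according to the quantifier of $x_i$. Define $P_n$ as the matrix, with $x_i$ replaced by ${\uparrow}^{n-i}t_i$ and $\neg x_i$ by ${\uparrow}^{n-i}f_i$. The formula is true iff $P_0$ is true at $\lambda$. Apply Lemma 1(3).

(4) Over $\Gamma^*$, for fixed $g$, the map $\delta_{cw}$ depends only on $c$. Lemma 3(2) therefore gives a deterministic automaton with $2^m$ states that reads $w$ from right to left and outputs its state.

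To compute the transitions, cut the subtree at height $h$, leave the tests unchanged, and make all predicates false below the cut. The resulting transition tables increase with $h$. They converge to the true table because, without quantifiers, every true fact has a finite derivation. Each table is obtained from the previous one by (2), so they stabilise within $m|\Gamma|2^m$ steps.

The quantified formulas are evaluated on the reachable states of the automaton. Lemma 3(1) finishes the computation. ∎

## 7 Lower Bounds for the Cautious Variant

### 7.1 Finite Ranges

An *alternating queue machine* has existential and universal states. A transition $(q',c')\in\Delta(q,c)$ takes the configuration $(q,cv)$ to $(q',vc')$. The *accepted* configurations form the least set that contains each existential configuration with an accepted successor, and each universal configuration all of whose successors are accepted.

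On words of length $N$, such a machine simulates an alternating Turing machine confined to $N$ cells. It marks the first cell and the head, and rotates the word. For a left move, it guesses the cell preceding the head and checks the guess at the next step. The marks enlarge the alphabet by a constant factor.

**Lemma 4.** *Let $N\ge1$. Suppose that* Full *and* Short *are total formulas on $W$, true exactly at the words of length $N$ and $N-1$, respectively. From an alternating queue machine one can compute in polynomial time equations, not using* Near*, such that $\mathit{Acc}_q$ is true at $w$ iff $(q,w)$ is accepted. This holds whenever $|w|=N$ and all words reachable from $(q,w)$ lie in $W$.*

*Proof.* By (1), there is a total predicate $\mathit{Last}_c$ for the words ending in $c$. Put

$$\mathrm{Append}_c\,\varphi=\neg\mathrm{Alone}\big(\mathrm{Short}\vee(\mathrm{Full}\wedge\mathit{Last}_c\wedge\varphi)\big).$$

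Let $|v|=N-1$ and $vc\in W$. The argument of Alone is true at $v$. At $vc$ it has the value of $\varphi$. At every other word $u\bowtie v$ it is false. Hence $\mathrm{Append}_c\,\varphi$ has at $v$ the value of $\varphi$ at $vc$.

For an existential state $q$, define

$$\mathit{Acc}_q:=\bigvee_c\Big(c\wedge\bigvee_{(q',c')\in\Delta(q,c)}{\uparrow}\mathrm{Append}_{c'}\mathit{Acc}_{q'}\Big).$$

For a universal state, replace the inner disjunction by a conjunction. On the configurations in question, the rules that make $\mathit{Acc}_q$ true are exactly the rules that define acceptance. ∎

**Theorem 2.** *In the cautious variant, even for schematic theories without priorities:*

1. *Answering queries about $S(W_{\rm rf})$ is EXPTIME-complete.*
2. *It is undecidable whether a given query holds in $S(W_N)$ for some $N$.*

*Proof.* (1) The grounding has exponential size. Iterating the proof conditions computes its consequences in time polynomial in that size.

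For hardness, alternating polynomial space equals EXPTIME [5]. Take a queue machine and an initial word of polynomial length $N$. Tag the $i$-th letter with $i$, and let transitions preserve tags. The alphabet has polynomial size, and all reachable words are free of repetitions. Define Full and Short by (1), and apply Lemmas 4 and 1.

(2) Over $W_N$, fix a letter $c_0$ and put

$$\mathrm{Full}=\neg\langle c_0\rangle\top,\qquad\mathrm{Short}=\langle c_0\rangle\mathrm{Full}.\tag{3}$$

These formulas do not depend on $N$.

Given a Turing machine, build a queue machine that accepts $(q_0,\triangleright\,\square^{N-1})$ iff the Turing machine halts on the blank tape within $N$ cells. Here $\square$ is a blank and $\triangleright$ is a marked blank. Add the equation

$$\mathit{Fill}:=\langle\square\rangle\mathit{Fill}\vee\langle\triangleright\rangle(\mathrm{Full}\wedge\mathit{Acc}_{q_0}).$$

Then $\mathit{Fill}$ is true at $\lambda$ for some $N$ iff the Turing machine halts. Apply Lemma 1. ∎

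To obtain an exponent close to 1, we need an alternating simulation of time $T$ that stores only about $\log_2T$ bits. We combine the method of [5] with the dyadic decomposition underlying [11, 15].

**Lemma 5.** *Let $K$ be a positive integer. Suppose a deterministic multitape Turing machine decides $L$ in time $O(2^{K\ell})$ on inputs of length $\ell$. Then $L$ is accepted by an alternating machine with a read-only input, a binary main tape of $K\ell+O(1)$ cells, and an auxiliary tape of $O(\log\ell)$ cells.*

*Proof.* Let the given machine idle after halting, and choose $n=K\ell+O(1)$ so that it halts within $2^n$ steps. A *block of level $i$* is an interval of steps $I=[a2^i,(a+1)2^i)$ contained in $[0,2^n)$. Its address $a$ takes $n-i$ bits.

Let $\mathit{start}(I)$ and $\mathit{end}(I)$ be the states before and after $I$. On each tape, measure offsets from the position of the head at the start of $I$. For $|j|\le2^i$, define:

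- $\mathit{move}(I)$, the displacement of the head during $I$;
- $\mathit{read}(I,j)$, the symbol at offset $j$ at the start of $I$;
- $\mathit{last}(I,j)$, the last symbol written at offset $j$ during $I$, or "none".

For larger offsets, $\mathit{last}(I,j)$ is "none". Write $x\lhd y$ for $x$, unless $x$ is "none", in which case it denotes $y$. If $I$ has halves $I_1,I_2$ and $d=\mathit{move}(I_1)$, then

$$\begin{aligned}
&\mathit{start}(I_1)=\mathit{start}(I),\qquad\mathit{start}(I_2)=\mathit{end}(I_1),\qquad\mathit{end}(I)=\mathit{end}(I_2),\\
&\mathit{move}(I)=d+\mathit{move}(I_2),\qquad\mathit{read}(I_1,j)=\mathit{read}(I,j),\\
&\mathit{read}(I_2,j)=\mathit{last}(I_1,j+d)\lhd\mathit{read}(I,j+d),\\
&\mathit{last}(I,j)=\mathit{last}(I_2,j-d)\lhd\mathit{last}(I_1,j).
\end{aligned}$$

All calls to $\mathit{read}$ stay in range, because $|d|\le2^{i-1}$. For the top block, $\mathit{start}$ and $\mathit{read}$ are given by the input. At level 0, the values of $\mathit{end}$, $\mathit{move}$ and $\mathit{last}$ follow from $\mathit{start}(I)$ and the symbols $\mathit{read}(I,0)$ on all tapes.

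These recurrences are well founded. Traverse the tree of blocks depth first, from left to right. Attach $\mathit{start}$ and $\mathit{read}$ to the moment a block is entered, and the other quantities to the moment it is left. Every quantity then refers only to earlier ones.

The alternating machine verifies *claims*. A claim gives the value of one state, one symbol, or one bit of a displacement in two's complement. The main tape holds the address of the block and a register of $i+3$ bits for the offset, so it needs $n+O(1)$ cells. Levels and bit indices go on the auxiliary tape.

To verify a claim, the machine evaluates its recurrence. Whenever it needs another value, it guesses that value and branches universally. One branch continues with the guess. The other overwrites the current claim by the guessed one and verifies it. Overwriting changes at most the last bit of the address and resizes the register, so it is done in place.

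Displacements are added to or subtracted from the register one bit at a time, with each bit requested as just described. For $\mathit{move}(I)$ the register starts at zero. For $\mathit{last}(I,j)$ the machine subtracts $d$, and adds it back if the first answer is "none". Thus no second register is needed. Arithmetic is modular, and an out-of-range call to $\mathit{read}$ rejects, so wrong guesses also respect the space bound.

By induction on accepting trees, every accepted claim is true. By induction along the traversal, every true claim is accepted. The machine starts with the claim that the top block ends in the accepting state. ∎

**Theorem 3.** *For every $\varepsilon>0$ there are a fixed schematic theory $S$, without facts or priorities, and a family $p$ with the following property. No deterministic multitape Turing machine decides in time $O(\Sigma_N^{1-\varepsilon})$, given $w\in\Gamma^N$, whether $+\partial^m_{\mathsf C}\neg p[w]$ is a cautious consequence of $S(W_N)$.*

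*Proof.* Assume $\varepsilon<1$, and choose an integer $K\ge2$ with $(K+4)(1-\varepsilon)\le K-1$. By the time hierarchy theorem [11], some $L\subseteq\{0,1\}^*$ is decidable in time $O(2^{K\ell})$ but not in time $O(2^{(K-1)\ell})$. Take the alternating machine of Lemma 5 for $L$.

Put its input and main tape on one binary track of $(K+1)\ell+O(1)$ cells, and let the auxiliary tape initially hold $\ell$. Pack $r$ bits of the binary track, one auxiliary cell and the necessary marks into one letter. Head positions within a letter are kept in the finite control.

This gives a queue machine over an alphabet $\Gamma$ of size $b\,2^r$, where $b\ge2$ does not depend on $r$. For large $\ell$, words of length $N=\lceil(K+2)\ell/r\rceil$ suffice. The initial word is computable in time polynomial in $\ell$. Fix $r\ge(K+2)\log_2b$, so that

$$|\Gamma|^N=O\big(2^{(K+3)\ell}\big).$$

Lemma 4, the formulas (3) and Lemma 1 give a single theory $S$ without priorities that works for every $N$. Let $p$ be the family of $\mathit{Acc}_{q_0}$, where $q_0$ is the initial state. We have

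$$\Sigma_N=O(N|\Gamma|^N)=O\big(2^{(K+4)\ell}\big).$$

An algorithm running in time $O(\Sigma_N^{1-\varepsilon})$ would therefore decide $L$ in time $O(2^{(K-1)\ell})$, a contradiction. ∎

By Theorem 1(1), the same queries about the same theories take time $O(\log\Sigma_N)$ under simple conflict.

### 7.2 The Unbounded Range

Over $\Gamma^*$ there is no maximal length, and the formulas (3) are of no use. We shall represent the head of a Turing machine by a threshold among the prefixes of a long list.

Let $\Gamma_0=\{\mathtt0,\mathtt1,\mathtt b,\mathtt e,\mathtt t\}$ and $\Gamma=\Gamma_0\cup\{\sharp,\mathtt a,\mathtt z\}$. A *row* is a word $f\in\Gamma_0^*\sharp$. For $i\ge0$, its *marker* $i$ is the word $f\mathtt a^i$, and its *probe* $i$ is the word $f\mathtt a^i\mathtt z$. On these words, $\bowtie$ behaves as follows.

- Markers and probes of different rows are unrelated.
- Within a row, distinct markers are related, and probes are pairwise unrelated.
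- Within a row, marker $i$ is related to probe $j$ iff $i\le j$.

By (1), there are total predicates $M$ for markers, $T$ for probes, and $E$ for words of even length. Define

$$\begin{aligned}
\mathrm{up}\,\varphi&=\mathrm{Near}(M\wedge\varphi),\qquad\mathrm{down}\,\varphi=\mathrm{Near}(T\wedge\varphi),\qquad\mathrm{cl}\,\varphi=\neg\mathrm{down}\,\neg\mathrm{up}\,\varphi,\\
\mathrm{inc}\,\varphi&=\mathrm{cl}(\varphi\wedge E)\wedge\mathrm{cl}(\varphi\wedge\neg E),\\
\mathrm{dec}\,\varphi&=\neg\big(\mathrm{down}(E\wedge\neg\mathrm{up}\,\varphi)\wedge\mathrm{down}(\neg E\wedge\neg\mathrm{up}\,\varphi)\big),\\
\mathrm{all}\,\varphi&=\varphi\wedge\neg\mathrm{Near}(M\wedge\neg\varphi).
\end{aligned}$$

Say that $\varphi$ *defines* $U\subseteq\mathbb N$ in a row if it is true at the markers with index in $U$, and false at the other markers of the row.

**Lemma 6.** *Fix a row.*

1. *If $\varphi$ defines $[k,\infty)$, then $\mathrm{inc}\,\varphi$ defines $[k+1,\infty)$ and $\mathrm{dec}\,\varphi$ defines $[\max(k-1,0),\infty)$.*
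2. *At any marker, $\mathrm{all}\,\varphi$ is true iff $\varphi$ is true at every marker of the row. It is total on these markers if $\varphi$ is.*

*Proof.* (1) Suppose $\psi$ defines a nonempty set $U$. The formula $M\wedge\psi$ is false at probes. Hence $\mathrm{up}\,\psi$ is total on the probes of the row, and it is true exactly at the probes $j\ge\min U$.

Similarly, if $\chi$ is total on these probes, then $\mathrm{down}\,\chi$ defines the set of $i$ such that $\chi$ is true at some probe $j\ge i$. It follows that $\mathrm{cl}\,\psi$ defines $[\min U,\infty)$.

The two parity classes of $[k,\infty)$ have minima $k$ and $k+1$. The intersection of their closures is $[k+1,\infty)$, which proves the claim for inc.

For dec, the formula $\neg\mathrm{up}\,\varphi$ is true at the probes $j<k$. If $k\ge2$, their two parity classes have maxima $k-1$ and $k-2$, so the conjunction in the definition of dec defines $[0,k-2]$. If $k\le1$, one class is empty and the conjunction defines $\emptyset$. Taking complements proves the claim.

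(2) If $\varphi$ is true at the current marker, then $M\wedge\neg\varphi$ is false there. So $\mathrm{Near}(M\wedge\neg\varphi)$ is false iff $\varphi$ is true at all the other markers of the row. Totality is immediate. ∎

**Theorem 4.** *For every $\Pi^1_1$ set $L\subseteq\{\mathtt0,\mathtt1\}^*$ there are a schematic theory $S$, with an acyclic superiority relation, and a family $p$ such that*

$$x\in L\iff+\partial^m_{\mathsf C}\neg p[x\sharp]\text{ is a cautious consequence of }S(\Gamma^*).$$

*Cautious consequence over $\Gamma^*$, read as a least fixed point, is therefore $\Pi^1_1$-complete, already for one fixed theory.*

*Proof.* Membership holds because a conclusion is a consequence iff it belongs to every set closed under the proof conditions, and these conditions are arithmetical.

By Kleene's normal form [17, Chapter 16], there is a decidable relation $\mathit{Bar}(x,s)$, with $s$ a finite sequence of natural numbers, such that $x\in L$ iff every infinite sequence has an initial segment $s$ with $\mathit{Bar}(x,s)$.

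Let $B_x$ be the least set of sequences that contains $s$ whenever $\mathit{Bar}(x,s)$ holds or all one-term extensions $sk$ belong to $B_x$. Then $x\in L$ iff $B_x$ contains the empty sequence. Indeed, by induction on $B_x$, every infinite sequence extending a member of $B_x$ has an initial segment satisfying $\mathit{Bar}$. Conversely, a sequence outside $B_x$ does not satisfy $\mathit{Bar}$ and has a one-term extension outside $B_x$.

Encode the pairs $(x,s)$ by rows:

$$f_{x,()}=x\sharp,\qquad f_{x,sk}=\mathtt e\,\mathtt b^k f_{x,s}.$$

*A machine that reads rows.* Let $Z$ be a deterministic Turing machine with one work tape, indexed by $\mathbb N$. It receives one letter of $\Gamma_0$ at each step and moves its head left or right. A left move at cell 0 leaves the head in place. The *configuration of the row* $c_n\cdots c_1\sharp$ is the one reached after receiving $c_1,\dots,c_n$.

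Until the first $\mathtt t$, the machine copies each letter and moves right. From then on it runs a decision procedure for $\mathit{Bar}$ on the stored word, and enters the state *yes* iff the answer is positive. Thus:

- in a row $f$ without $\mathtt t$, the head is at cell $h(f)=|f|-1$;
- some row $\mathtt t^jf_{x,s}$ has state *yes* iff $\mathit{Bar}(x,s)$.

*Simulating the machine.* We use predicates with the following intended meanings in each row.

- $Q_q$ defines $\mathbb N$ if the state is $q$, and $\emptyset$ otherwise.
- $Y_\sigma$ defines the set of cells containing $\sigma$.
- $H$ defines $[h,\infty)$, where $h$ is the head position.

Put $\mathit{At}=H\wedge\neg\mathrm{inc}\,H$. Consider a transition $\tau$ that, in state $q$, scanning $\sigma$ and receiving $c$, enters $q_\tau$ and writes $\sigma_\tau$. Let $\mu_\tau$ be inc for a right move and dec for a left move, and put

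$$\mathit{Use}_\tau=c\wedge{\uparrow}\big(Q_q\wedge\mathrm{all}(\neg\mathit{At}\vee Y_\sigma)\big).$$

The equations are

$$\begin{aligned}
Q_q&:=(\sharp\wedge[\![q\text{ is initial}]\!])\vee\bigvee_{\tau:\,q_\tau=q}\mathit{Use}_\tau,\\
Y_\sigma&:=(\sharp\wedge[\![\sigma\text{ is blank}]\!])\vee\bigvee_\tau\Big(\mathit{Use}_\tau\wedge{\uparrow}\big((\mathit{At}\wedge[\![\sigma=\sigma_\tau]\!])\vee(\neg\mathit{At}\wedge Y_\sigma)\big)\Big),\\
H&:=\sharp\vee\bigvee_\tau(\mathit{Use}_\tau\wedge{\uparrow}\mu_\tau H).
\end{aligned}$$

We prove the intended meanings by induction on the length of the row. In the row $\sharp$ every $\mathit{Use}_\tau$ is false, and the equations describe the initial configuration.

Suppose the meanings hold in the row $f$. By Lemma 6, $\mathit{At}$ defines the singleton of the head position in $f$. The operator $\uparrow$ passes from marker $i$ of $cf$ to marker $i$ of $f$. Hence, at the markers of $cf$, the formula $\mathit{Use}_\tau$ is true for the transition actually taken and false for all others. The three equations, with Lemma 6(1), then describe the next configuration.

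*Defining $B_x$.* Add the equations

$$\begin{aligned}
\mathit{Yes}&:=Q_{\mathit{yes}}\vee\langle\mathtt t\rangle\mathit{Yes},\\
G&:=\neg H\vee(\mathit{At}\wedge\langle\mathtt e\rangle B)\vee(H\wedge\neg\mathit{At}\wedge\langle\mathtt b\rangle G),\\
B&:=\mathit{Yes}\vee\mathrm{all}\,G.
\end{aligned}$$

Let $f=f_{x,s}$. At each marker of $f$, the predicate $\mathit{Yes}$ is true iff $\mathit{Bar}(x,s)$. The predicate $G$ is true at every marker $i<h(f)$.

Each added $\mathtt b$ moves the head one cell to the right. So at marker $i=h(f)+k$, the equation for $G$ unfolds exactly $k$ times. It makes $G$ true iff $B$ is true at marker $i$ of $\mathtt e\,\mathtt b^kf=f_{x,sk}$.

By Lemma 6(2) and induction on $B_x$, if $s\in B_x$ then $B$ is true at every marker of $f_{x,s}$.

Conversely, suppose $B$ becomes true at some marker of $f_{x,s}$. Then either $\mathit{Bar}(x,s)$ holds, or for every $k$ the predicate $B$ became true at an earlier stage at a marker of $f_{x,sk}$. Induction on stages gives $s\in B_x$.

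The word $x\sharp$ is marker 0 of $f_{x,()}$. Hence $B$ is true at $x\sharp$ iff $x\in L$, and Lemma 1 gives the theory. ∎

*Remark.* Cautious conflict also relates chains whose first difference is a pair of complementary literals [14, Definition 17, clause 4(a)]. That clause alone suffices for Theorem 4. Add the literal $\bar{\mathtt a}=\neg\mathtt a$ to $\Gamma$, and use the markers $f\mathtt a^i\bar{\mathtt a}$ and the probes $f\mathtt a^{i+1}\mathtt z$. None of these words is a proper prefix of another, and their conflicts follow the pattern listed before Lemma 6. Reading $\bowtie$ as this conflict relation, the proofs are unchanged, with query word $x\sharp\bar{\mathtt a}$.

## 8 Related Work

The closest work is [14], which builds on the defeasible meta-logic of [13] and the deontic logic of [10]. Like Maher's linear-time algorithm for Defeasible Logic [12], these works measure complexity on propositional theories. We know of no published treatment of meta-rules with variables for chains.

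The contrast between our variants has a classical counterpart. Rewriting words at one end generates regular sets (Büchi [4]), while deleting at one end and appending at the other is universal (Post [16]). Theorem 1 follows the first tradition, including reachability analysis for alternating pushdown systems [3] and Datalog with unary function symbols [6]. In our lower bounds no schema can address the far end of a list. All access to it comes from the conflict relation of [14].

Datalog is EXPTIME-complete [7], and logic programs over infinite domains reach $\Pi^1_1$ under Fitting's semantics [8, 18]. Those results concern languages with richer terms or several arguments. Theorem 1 shows that a single tail variable does not have that expressive power by itself. The threshold encoding in Section 7.2 is similar in spirit to the simulation of counter machines by freezing cellular automata [9]. Lemma 5 is a tool assembled from [5, 11, 15], and we claim no novelty for it.

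Antoniou et al. [1] observe that Kunen's semantics keeps defeasible logics with variables and function symbols effective. Theorem 4 uses the full least fixed point. It makes no claim about Kunen's semantics, or about finite proofs in infinite theories. Theorems 2 and 3 do not depend on this choice.

## 9 Conclusions and Further Developments

The common polynomial bound of [14] hides a large difference between its two variants. With a tail variable, simple conflict allows a fixed theory to be queried in time logarithmic in the size of its grounding, and it stays decidable when the grounding is infinite. Under cautious conflict, deterministic multitape machines cannot in general save any fixed power of the grounding's size, and removing the length bound makes reasoning undecidable.

Two questions remain open. Theorem 4 uses priorities to implement Near, and we do not know whether the cautious variant over $\Gamma^*$ is decidable without them. It would also be useful to characterise the conflict relations on chains for which Theorem 1(4) holds. By Theorem 4 and the remark after it, neither of the two chain clauses of cautious conflict is among them.

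## References

1. G. Antoniou, D. Billington, G. Governatori, M. J. Maher. A flexible framework for defeasible logics. *AAAI*, 2000.
2. H. Bekić. Definable operations in general algebras, and the theory of automata and flowcharts. In *Programming Languages and Their Definition*, LNCS 177, 1984.
3. A. Bouajjani, J. Esparza, O. Maler. Reachability analysis of pushdown automata: application to model-checking. *CONCUR*, 1997.
4. J. R. Büchi. Regular canonical systems. *Archiv für mathematische Logik und Grundlagenforschung* 6, 1964.
5. A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. Alternation. *Journal of the ACM* 28(1), 1981.
6. J. Chomicki, T. Imieliński. Finite representation of infinite query answers. *ACM Transactions on Database Systems* 18(2), 1993.
7. E. Dantsin, T. Eiter, G. Gottlob, A. Voronkov. Complexity and expressive power of logic programming. *ACM Computing Surveys* 33(3), 2001.
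8. M. Fitting. A Kripke–Kleene semantics for logic programs. *Journal of Logic Programming* 2(4), 1985.
9. E. Goles, N. Ollinger, G. Theyssier. Introducing freezing cellular automata. *AUTOMATA*, 2015.
10. G. Governatori, F. Olivieri, A. Rotolo, S. Scannapieco. Computing strong and weak permissions in defeasible logic. *Journal of Philosophical Logic* 42(6), 2013.
11. F. C. Hennie, R. E. Stearns. Two-tape simulation of multitape Turing machines. *Journal of the ACM* 13(4), 1966.
12. M. J. Maher. Propositional defeasible logic has linear complexity. *Theory and Practice of Logic Programming* 1(6), 2001.
13. F. Olivieri, G. Governatori, M. Cristani, A. Sattar. Computing defeasible meta-logic. *JELIA*, LNCS 12678, 2021.
14. F. Olivieri, G. Governatori, M. Cristani, A. Rotolo, A. Sattar. Deontic meta-rules. *Journal of Logic and Computation* 34(2), 2024. arXiv:2209.12655.
15. N. Pippenger, M. J. Fischer. Relations among complexity measures. *Journal of the ACM* 26(2), 1979.
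16. E. L. Post. Formal reductions of the general combinatorial decision problem. *American Journal of Mathematics* 65(2), 1943.
17. H. Rogers, Jr. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
18. J. S. Schlipf. The expressive powers of the logic programming semantics. *Journal of Computer and System Sciences* 51(1), 1995.
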